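\documentclass[11pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{AN EXACT ALGORITHM FOR TTP(2) WITH THREE BYES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
TTP(2) is the traveling tournament problem in which no team plays more than
two home games or two away games in a row. Its approximation algorithms come
within a factor $1+O(1/n)$ of the independent lower bound, which is not
attainable in general. We ask how many slots must be added to the season for
this gap to vanish. Each added slot gives every team one bye, and byes are
ignored when the constraints are checked. For every even number $n\ge4$ of teams
and all symmetric distances satisfying the triangle inequality, we show that
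three byes suffice, and that two suffice if $n$ is a multiple of four.
An optimal schedule is then found in $O(n^3)$ time.
One bye does not suffice if $n\ge6$ and the minimum weight perfect matching of
the teams is unique. For the remaining case, two byes and $n=4m+2$ teams,
we give a $1+1/(2n)$ approximation algorithm.
\end{abstract}

\section{INTRODUCTION}
\label{introduction}

The traveling tournament problem (TTP) of \citet{Easton2001} asks for a league
schedule with as little travel as possible; see \citet{VanBulck2026} for a
survey. The problem fixes the length of the season at its minimum, and some
teams must make detours in order to fit into it. This paper studies how much
longer the season has to be, when trips have at most two games, before nobody
makes a detour. We begin with the terminology.

Let $T$ be a set of $n\ge4$ teams, where $n$ is even, and let $d_{ij}\ge0$ be
the distance between the venues of teams $i$ and $j$. The distances are always
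assumed to be symmetric and to satisfy the triangle inequality.
In a double round-robin tournament, each team plays one {\it home} game (H)
and one {\it away} game (A) against each other team. We place these games in
$2(n-1)+\alpha$ slots so that no team plays twice in a slot. Every team then
has exactly $\alpha$ slots without a game, called its {\it byes}.

The {\it game sequence} of a team lists its games in order of time, with the
byes omitted. A {\it trip} is a maximal run of away games in this sequence.
On a trip, the team leaves its own venue, goes to the venues of the opponents
in order, and comes back. Its traveling distance is the total length of its
trips. We consider the case $k=2$ of the relaxed problem RTTP($k$) of
\citet{Bao2010}, where $k$ bounds the number of home or away games in a row.

\medskip
\noindent
{\bf Relaxed Traveling Tournament Problem for $k=2$ (RTTP(2)) with $\alpha$ byes}\\
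{\bf Input:} Teams $T$ and distances $(d_{ij})$.\\
{\bf Output:} A double round-robin tournament in $2(n-1)+\alpha$ slots such that

\noindent C1. No game sequence has three consecutive away games,

\noindent C2. No game sequence has three consecutive home games,

\noindent C3. No game sequence has two consecutive games with the same opponent,

\noindent C4. The sum of the traveling distances is minimum.

\medskip

A tournament satisfying C1--C3 is {\it feasible}. Note that a bye neither
interrupts a run of home or away games nor separates two games with the same
opponent. The case $\alpha=0$ is TTP(2).

Algorithms for TTP(2) are measured against the independent lower bound of
\citet{Campbell1976}, in which each team chooses its trips without regard to
the others. \citet{Thielen2012} proved that TTP(2) cannot attain this bound if
the minimum weight perfect matching of the teams is unique. They also obtained
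the approximation ratio $1+16/n$ for $n=4m$, and \citet{Imahori2021} obtained
$1+24/n$ for $n=4m+2$. After an improvement by \citet{Xiao2016} in the first
case, \citet{Zhao2025} reached $1+3/n$ and $1+5/n$, respectively. Their
schedules remain feasible when empty slots are added, and we know of no better
published guarantee for RTTP(2) with any number of byes.

Extending a conjecture of \citet{Bao2010} for $k=3$,
\citet[Open Problem~2]{VanBulck2026} ask whether some number of byes, which may
depend on $n$ and $k$, makes the independent lower bound tight for RTTP($k$).
The closest results reported there are those of \citet{Campbell1976} and
\citet{Ball1977}. They attain the bound for $k=2$ with at most two byes, but
with schedules for RTTP(3), where three consecutive home games are allowed.

We answer the question affirmatively for $k=2$, and go on to ask for the
{\it least} number of byes.

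\begin{theorem}
\label{main}
Let $n\ge4$ be even, and let the distances be symmetric and satisfy the
triangle inequality. The following hold for RTTP(2) with $\alpha$ byes.
\begin{itemize}
\item[(a)] If $\alpha\ge3$, or if $\alpha=2$ and $n=4m$, a feasible tournament
attaining the independent lower bound can be computed in $O(n^3)$ time.
It minimizes the traveling distances of all teams simultaneously.
\item[(b)] If $\alpha\le1$, $n\ge6$ and the minimum weight perfect matching is
unique, no feasible tournament attains the independent lower bound.
\item[(c)] If $\alpha=2$ and $n=4m+2$, a feasible tournament within a factor
$1+1/(2n)$ of the independent lower bound can be computed in $O(n^3)$ time.
\end{itemize}
\end{theorem}

Thus the least number of byes that works for all instances is exactly two for
$n=4m\ge8$. For $n=4m+2$ it is two or three, and we do not decide which.
Part (b) is proved in Section~\ref{lower}. The schedules for (a) and (c) are
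constructed in Section~\ref{algorithm} and analyzed in Section~\ref{analysis}.

\section{LOWER BOUNDS}
\label{lower}

We first recall the lower bound on the traveling distance and describe the
tournaments that attain it. We then bound the number of byes in such
tournaments from below.

\paragraph{Traveling distance}
Let $G$ be the complete graph on $T$ with edge weights $d_{ij}$, and let $M$ be
a minimum weight perfect matching of $G$, with weight $d(M)$. Put
$s(i):=\sum_{j\ne i}d_{ij}$ and $\Delta:=\sum_i s(i)$. The independent lower
bound is
\begin{equation}
\sum_{i\in T}\bigl(s(i)+d(M)\bigr)=\Delta+n\cdot d(M).
\label{ilb}
\end{equation}

We call an edge of $M$ a {\it couple}, its two teams {\it partners}, and a game
between partners a {\it derby}. A {\it visit} is a trip of two games whose
opponents form a couple. The visit is {\it received} by that couple, and it is
{\it made} by the traveling team and by that team's couple. A feasible
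tournament is {\it ideal} if the trips of each team are one visit to each of
the other couples and a one-game trip to its partner.

The next lemma is known \citep{Campbell1976,Thielen2012}. We include the proof
to show that byes do not affect it.

\begin{lemma}
\label{ideal}
In a feasible tournament, team $i$ travels at least $s(i)+d(M)$.
Equality holds for all teams in an ideal tournament. If $M$ is the only minimum
weight perfect matching, every feasible tournament attaining (\ref{ilb}) is ideal.
\end{lemma}

\begin{proof}
Let $W$ be the set of pairs $\{j,l\}$ that are the opponents on a two-game trip
of $i$, and let $S$ be the set of opponents on its one-game trips.
Then $|S|$ is odd, and $i$ travels
\[
s(i)+\sum_{\{j,l\}\in W}d_{jl}+\sum_{j\in S}d_{ij}.
\]
This equals $s(i)+d(M)$ in an ideal tournament. By the triangle inequality,
every perfect matching on $S\cup\{i\}$ has weight at most
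$\sum_{j\in S}d_{ij}$. Its union with $W$ is a perfect matching of $G$, which
gives the bound. If equality holds and $M$ is unique, every such union is $M$.
Hence $|S|=1$, and the trips of $i$ are as required.
\end{proof}

\paragraph{Number of byes}
By Lemma~\ref{ideal}, part (b) of Theorem~\ref{main} follows if there is no
ideal tournament with $\alpha\le1$ and $n\ge6$. An empty slot can always be
appended, so it suffices to treat $\alpha=1$. For the rest of this section,
suppose that there is an ideal tournament in $L:=2n-1\ge11$ slots.

Each team has exactly one bye. A visit therefore has its games either in slots
$s,s+1$, when we call it {\it fast}, or in slots $s,s+2$, when we call it
{\it slow}. We {\it charge} the bye inside a slow visit to the couple that
receives the visit. Every other bye is charged to the couple of the team that
has it. In total, $n$ byes are charged to $n/2$ couples. We shall see that the
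derbies use up all of them, and that this leaves too little freedom for all
the visits.

Consider a couple $\{a,b\}$, named so that $a$ plays at the venue of $b$ in
slot $t$, and $b$ plays at the venue of $a$ in slot $t'>t$. By C3, both teams
play a game between these slots, so $t'\ge t+2$. Let $\tau\in\{t,t'\}$, and let
$x$ be the away team of the derby in slot $\tau$. We call $(\tau,+1)$ a
{\it side} of the couple if $x$ has a game after slot $\tau$, and $(\tau,-1)$ a
side if $x$ has a game before it. In particular, $(t,+1)$ and $(t',-1)$ are
always sides. A {\it witness} of a side $(\tau,\varepsilon)$ is
\begin{itemize}
\item a bye of $a$ or $b$ in slot $\tau+\varepsilon$, or
\item the bye inside a slow visit that is at the venue of $x$ in slot
$\tau+\varepsilon$.
\end{itemize}
A bye of the first kind is next to a derby of its team, so it is not inside a
visit. Thus witnesses of both kinds are charged to $\{a,b\}$.

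\begin{lemma}
\label{witness}
Every side has a witness.
\end{lemma}

\begin{proof}
Suppose that $(\tau,\varepsilon)$ has none, and let $x'$ be the partner of $x$.
Both teams play in slot $\tau+\varepsilon$. The derby is a one-game trip of
$x$, so $x$ plays at home in that slot, and its opponent $y$ is not $x'$ by C3.
The visit of $y$ is fast, and $x'$ plays the derby in slot $\tau$. Hence $y$ is
at the venue of $x'$ in slot $\tau+2\varepsilon$. Now $x'$ has home games in
slots $\tau$ and $\tau+2\varepsilon$. By C2, its game in slot
$\tau+\varepsilon$ is away. This is a one-game trip, and hence a derby.
But $x$ plays against $y$ in that slot, a contradiction.
\end{proof}

\begin{lemma}
\label{types}
Every couple is charged exactly two byes, and both are witnesses of its sides.
Moreover, every couple is of one of the following types.
\begin{itemize}
\item[(I)] $t=1$ and $t'=L$. Any slow visit received by the couple has its games
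in slots $2,4$ or in slots $L-3,L-1$.
\item[(II)] $t'=t+4$, and the couple receives a slow visit with games in slots
$2,4$ or in slots $L-3,L-1$.
\item[(III)] $t'=t+2$. The couple receives exactly two slow visits, which end
in slots $t+1$ and $t+3$, and it makes a slow visit that ends before slot $t$.
\end{itemize}
\end{lemma}

\begin{proof}
A bye of the first kind could witness two sides only by lying in slot
$t+1=t'-1$, which C3 forbids. A slow visit is at each of the two venues once,
so it witnesses at most one side of each derby. If it witnesses both
$(t,\varepsilon)$ and $(t',\varepsilon')$, then
$|t'+\varepsilon'-t-\varepsilon|=2$. This means that
\begin{equation}
t'=t+2,\ \ \varepsilon=\varepsilon' \qquad\text{or}\qquad
t'=t+4,\ \ \varepsilon=+1,\ \ \varepsilon'=-1.
\label{shared}
\end{equation}
If $(t,-1)$ is not a side then $t\le2$, and if $(t',+1)$ is not a side then
$t'\ge L-1\ge10$. A couple with $t'-t\in\{2,4\}$ thus has at least three sides.
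By Lemma~\ref{witness}, every couple therefore has at least two distinct
witnesses. There are only $n$ byes, and the first assertion follows.

If $(t,-1)$ is not a side, we now have $t=1$. Indeed, for $t=2$ the bye of $a$
in slot 1 would be charged to the couple without being a witness.
Likewise, $t'=L$ if $(t',+1)$ is not a side.

Suppose that $t'-t\notin\{2,4\}$. No witness is shared, so there are only two
sides, and $t=1$, $t'=L$. A slow visit received by the couple supplies a
witness, so it has a game in slot 2 or in slot $L-1$. This is type (I).

Suppose that $t'=t+4$. By (\ref{shared}), a shared witness must come from the
visit that is at the venue of $a$ in slot $t+1$. So at most one witness is
shared. It follows that there are exactly three sides, and that this visit is
slow, with games in slots $t+1,t+3$. Since one side is missing, $t=1$ or
$t'=L$. This is type (II).

Suppose that $t'=t+2$. Both teams play in slot $t+1$, next to their one-game
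trips, and hence both play at home. Slots $t$ and $t+2$ are taken by the
derbies, so the visits of their two opponents are slow. These supply the two
byes charged to the couple. Team $b$ is at home in slots $t,t+1$, so by C2 the
opponent of $a$ plays at $b$ in slot $t+3$ rather than $t-1$. Team $a$ is at
home in slots $t+1,t+2$, so the opponent of $b$ plays at $a$ in slot $t-1$.

Still in this case, count the games of $a$ and $b$ before slot $t$. Each
belongs to a visit made or received by the couple. A visit made by the couple
cannot contain or skip slot $t$, and a received visit can skip it only if it
is slow. Hence exactly one of these visits has just one game before slot $t$,
and the count is odd. In particular it is less than $2(t-1)$, so $a$ or $b$ has
a bye before slot $t$. This bye is not charged to $\{a,b\}$. It therefore lies
inside a slow visit, which ends before slot $t$. This is type (III).
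\end{proof}

\begin{lemma}
\label{fast}
All visits are fast. Every couple has its derbies in slots $1$ and $L$, and
its two byes in slots $2$ and $L-1$.
\end{lemma}

\begin{proof}
We first show that no visit has its games in slots $2,4$. Suppose that a team
$y$ makes such a visit. Its bye is in slot 3, so it has a home game in slot 1.
We use the notation $a,b,t,t'$ for the couple of $y$, which has no derby in
slots 2, 3 and 4.

Assume that $t=1$. Then $y=b$ and $t'\ge5$, and so $t'\in\{5,L\}$ by
Lemma~\ref{types}. The second game of $a$ is a home game in slot 2 or 3,
against a team $z\ne b$. Team $z$ cannot play at $b$ before slot 5. Its visit
is therefore slow, at $a$ in slot 3 and at $b$ in slot 5. As $3\ne t\pm1$ and
$5\ne t'\pm1$, the bye of $z$ is charged to the couple without being a witness.
This contradicts Lemma~\ref{types}.

Assume that $t\ge5$, and let $y'$ be the partner of $y$. Neither a bye of $y'$
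in slot 1 nor a slow visit starting in slot 1 can supply a witness.
Hence $y'$ plays in slot 1, and every visit to the couple that starts in slot 1
is fast. The first opponent of $y$ thus plays at $y'$ in slot 2. An away game of
$y'$ in slot 1 would then be a one-game trip that is not a derby. So $y'$ plays
at home in slot 1, and its opponent plays at $y$ in slot 2. This is impossible,
since $y$ is away.

Reversing the order of the slots gives another ideal tournament. Hence no visit
has its games in slots $L-3,L-1$ either. Type (II) is thus excluded, and all
slow visits are received by couples of type (III). Such a couple makes a slow
visit that ends earlier than the two it receives. Consequently no slow visit
can be the first to end, and there are none.

All couples are now of type (I), with witnesses of the first kind only.
These lie in slots 2 and $L-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
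Fix a couple $\{a,b\}$, and let $c_s$ be the number of visits made or received
by it that start in slot $s$. By Lemma~\ref{fast}, we have $c_2=1$ and
$c_{s-1}+c_s=2$ for $3\le s\le L-2$. So exactly one of these visits starts in
each of the slots $2,\ldots,L-2$. The couple makes $N:=n-2$ of them and receives
the other $N$.

Call the team of the couple that plays in the first slot of such a visit its
{\it opener}. If the visit is received, the other team plays in its second
slot, and so the next visit has the same opener. If the visit is made, the
opener is the traveling team and plays in both slots, and so the opener
changes. It follows that $a$ and $b$ make their visits alternately.

Let $r_k$ be the number of received visits that start before the $k$th visit
made by the couple. Each received visit gives one home game to each of $a$ and
$b$. Hence C2 gives $r_{k+2}-r_k\le2$ and $r_2\le2$. It also gives $r_1\le1$,
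because $b$ begins with a home derby. In the same way, $N-r_{N-1}\le2$, and
$N-r_N\le1$ because $a$ ends with a home derby. For $\delta_k:=r_k-k+1$, these
inequalities read
\begin{equation}
\delta_{k+2}\le\delta_k,\qquad \delta_1,\delta_2\le1,\qquad
\delta_{N-1},\delta_N\ge0.
\label{delta}
\end{equation}
Thus $\delta_k\in\{0,1\}$ for all $k$. The $k$th visit made by the couple starts
in slot $k+r_k+1=2k+\delta_k$. So the visit starting in slot $2k$ is made by the
couple if $\delta_k=0$, and is received by it if $\delta_k=1$.

Each visit is made by one couple and received by one couple. Therefore, for
every $k$, exactly half of the couples have $\delta_k=1$. Together with
(\ref{delta}), this forces $\delta_{k+2}=\delta_k$ for every couple.
Since $n\ge6$, there are two couples $P$ and $Q$ with the same $\delta_1$, and
hence with the same $\delta_k$ for all odd $k$. One team of $P$ makes exactly
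the visits with odd $k$. Whenever it starts a visit, the only visit of $Q$
starting in that slot is one that $Q$ makes. So this team never visits $Q$,
a contradiction.
\end{proof}

\section{ALGORITHM}
\label{algorithm}

We first compute $M$ and name the two teams of each couple $a$ and $b$
arbitrarily. As in \citet{Campbell1976}, \citet{Thielen2012} and
\citet{Imahori2021}, we then arrange a tournament of couples and expand it into
games. For the couples we use the circle method \citep{deWerra1981} and its
known variants in which each participant rests once \citep{Froncek2005}.
In the ordinary blocks of the algorithms for TTP(2), partners leave for their
trips together. In our schedules they leave in different slots, which lets us
fit in the derbies without violating C2.

\paragraph{The case $n=4m$}
We construct a schedule with $2n=8m$ slots. In every couple, $a$ plays at the
venue of $b$ in slot 1, and $b$ plays at the venue of $a$ in slot $8m$.
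The visits are arranged in {\it steps} $u=0,1,\ldots,8m-4$. A visit of step $u$
has its games in slots $u+2$ and $u+3$, so successive steps overlap in one slot.

Denote the couples by $X_0,\ldots,X_{m-1},Y_0,\ldots,Y_{m-1}$. We interleave two
different single round-robin tournaments $E$ and $F$ of these $2m$ couples.
\begin{itemize}
\item $E$ has rounds $E_0,\ldots,E_{2m-1}$. Give $X_i$ the label $i$ and $Y_j$
the label $m+j$. Two couples meet in $E_r$ if their labels add up to $r$ modulo
$2m$. The couples $X_i$ and $Y_i$ have no opponent in $E_{2i}$, and have one in
every other round.
\item $F$ has rounds $F_0,\ldots,F_{2m-2}$. Give $X_i$ the label $i$ and, for
$j\ge1$, give $Y_j$ the label $m-1+j$. Two labeled couples meet in $F_r$ if
their labels add up to $r$ modulo $2m-1$. The couple whose label $\ell$
satisfies $2\ell\equiv r$ meets $Y_0$.
\end{itemize}
Step $4r$ uses the round $E_r$, and each of the steps $4r+1,4r+2,4r+3$ uses the
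round $F_r$. Thus $X_i$ and $Y_i$ rest at step $8i$ only. We call them
{\it early} at the steps before $8i$, and {\it late} at the steps after it.

At each step $u$ at which it does not rest, a couple takes one of the four
{\it roles} in Fig.~\ref{roles}. The number of its role, modulo 4, is
\begin{equation}
X_i:\ \begin{cases}u&\text{if early,}\\ u-1&\text{if late,}\end{cases}
\qquad\qquad
Y_i:\ \begin{cases}u+1&\text{if early,}\\ u&\text{if late.}\end{cases}
\label{role}
\end{equation}
We show in Section~\ref{analysis} that, of two couples that meet, one has an odd
role and the other an even role. The first then makes a visit to the second.
Fig.~\ref{eight} shows the result for $n=8$.

\begin{figure}[htb]
\centering
\begin{tabular}{c|l|cc}
 & & \multicolumn{2}{c}{team that plays in slot}\\
role & action & $u+2$ & $u+3$\\
\hline
0 & receive a visit, first at $b$ and then at $a$ & $b$ (H) & $a$ (H)\\
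1 & $b$ makes a visit & $b$ (A) & $b$ (A)\\
2 & receive a visit, first at $a$ and then at $b$ & $a$ (H) & $b$ (H)\\
3 & $a$ makes a visit & $a$ (A) & $a$ (A)
\end{tabular}
\caption{The four roles of a couple at step $u$}
\label{roles}
\end{figure}

\begin{figure}[htb]
\centering
\small
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{r|*{16}{c}}
slots\\
teams &1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\
\hline
1&2A&--&--&6H&5H&4A&3A&4H&3H&6A&5A&8H&7H&8A&7A&2H\\
2&1H&--&6H&5A&6A&5H&4H&3A&4A&3H&8H&7A&8A&7H&--&1A\\
3&4A&--&8H&7H&8A&7A&1H&2H&1A&2A&--&6H&5H&6A&5A&4H\\
4&3H&8H&7A&8A&7H&1H&2A&1A&2H&--&6H&5A&6A&5H&--&3A\\
5&6A&--&--&2H&1A&2A&8H&7H&8A&7A&1H&4H&3A&4A&3H&6H\\
6&5H&--&2A&1A&2H&8H&7A&8A&7H&1H&4A&3A&4H&3H&--&5A\\
7&8A&--&4H&3A&4A&3H&6H&5A&6A&5H&--&2H&1A&2A&1H&8H\\
8&7H&4A&3A&4H&3H&6A&5A&6H&5H&--&2A&1A&2H&1H&--&7A
\end{tabular}
\caption{An ideal tournament of eight teams with two byes. An entry gives the
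opponent and the venue, and a dash is a bye. The couples $X_0,X_1,Y_0,Y_1$ are
$(a,b)=(1,2),(3,4),(5,6),(7,8)$.}
\label{eight}
\end{figure}

\paragraph{The case $n=4m+2$}
We construct a schedule with $2n+1$ slots. Let $p:=2m+1$, and denote the
couples by $P_0,\ldots,P_{p-1}$. There are rounds $r=0,1,\ldots,2p-1$, and round
$r$ uses slots $2r+1,2r+2,2r+3$. The {\it leader} of a couple is $a$ in the even
rounds and $b$ in the odd rounds. The {\it position} of $P_i$ in round $r$ is
$(r-i)\bmod p\in\{0,\ldots,p-1\}$.

For each odd $q<p$, the couple in position $q$ meets the couple in the even
position $p-q$. Let $x$ and $y$ be their respective leaders, and let $z$ be the
leader of the couple in position 0. The games of the round are given in
Fig.~\ref{round}, where a prime denotes the partner. Each of $x$ and $y$ visits
the opposite couple, and $z$ plays its away derby. Fig.~\ref{six} shows the
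result for $n=6$.

\begin{figure}[htb]
\centering
\begin{tabular}{r|ccc}
slots\\
teams & $2r+1$ & $2r+2$ & $2r+3$\\
\hline
$x$  & $y$A & $y'$A & $y$H\\
$x'$ &      & $y$H  & \\
$y$  & $x$H & $x'$A & $x$A\\
$y'$ &      & $x$H  & \\
$z$  &      & $z'$A & \\
$z'$ &      & $z$H  &
\end{tabular}
\caption{Games of round $r$ for $n=4m+2$}
\label{round}
\end{figure}

\begin{figure}[htb]
\centering
\small
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{r|*{13}{c}}
slots\\
teams &1&2&3&4&5&6&7&8&9&10&11&12&13\\
\hline
1&--&2A&--&6H&3H&4A&3A&2H&5A&6A&5H&4H&--\\
2&--&1H&6A&5A&6H&3H&--&1A&--&5H&4H&3A&4A\\
3&5H&6A&5A&4H&1A&2A&1H&6H&--&4A&--&2H&--\\
4&--&5H&--&3A&--&1H&6H&5A&6A&3H&2A&1A&2H\\
5&3A&4A&3H&2H&--&6A&--&4H&1H&2A&1A&6H&--\\
6&--&3H&2H&1A&2A&5H&4A&3A&4H&1H&--&5A&--
\end{tabular}
\caption{An ideal tournament of six teams with three byes. The couples
$P_0,P_1,P_2$ are $(a,b)=(1,2),(3,4),(5,6)$.}
\label{six}
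\end{figure}

If only two byes are available, we move the games of slot $2n+1$ to slot 1 and
regard the slots $1,\ldots,2n$ as a cycle. Cutting this cycle between any two
adjacent slots gives a schedule with $2n$ slots. We output the one of these $2n$
schedules that has the least total distance.

\section{ANALYSIS OF ALGORITHM}
\label{analysis}

We verify that the two main constructions give ideal tournaments, and then
deduce parts (a) and (c) of Theorem~\ref{main}.

\paragraph{Feasibility for $n=4m$}
Two couples meet at four steps: one from $E$ and three from $F$. These steps
cover all residues modulo 4. They need not be consecutive, but neither couple
rests between them, as we now check.

A couple with index $i$ is early in $E_r$ and in $F_r$ if $r<2i$. It is late in
$E_r$ if $r>2i$, and in $F_r$ if $r\ge2i$. Adding the labels gives the rounds
listed in Fig.~\ref{meet}. The last column follows by comparing these rounds
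with $2i$ and $2j$, using $0\le i,j\le m-1$. In every row it holds for both $E$
and $F$.

\begin{figure}[htb]
\centering
\begin{tabular}{ll|cc|l}
couples & & round of $E$ & round of $F$ & states\\
\hline
$X_i,X_j$ & $i<j$            & $i+j$   & $i+j$     & late, early\\
$Y_i,Y_j$ & $1\le i<j$       & $i+j$   & $i+j-1$   & late, early\\
$Y_0,Y_j$ & $j\ge1$          & $j$     & $2j-1$    & late, early\\
$X_i,Y_0$ &                  & $i+m$   & $2i$      & late, late\\
$X_i,Y_j$ & $j\ge1,\ i+j<m$  & $i+j+m$ & $i+j+m-1$ & late, late\\
$X_i,Y_j$ & $i+j\ge m$       & $i+j-m$ & $i+j-m$   & early, early
\end{tabular}
\caption{Rounds in which two couples meet, and their states in those rounds}
\label{meet}
\end{figure}

By (\ref{role}) and Fig.~\ref{meet}, the role numbers of two couples that meet
differ by one. So one role is odd and the other is even, as claimed. Moreover,
each of the two couples takes every role exactly once in their four meetings.
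Thus each of the four teams visits the opposite couple exactly once. With the
derbies in slots 1 and $8m$, every game is scheduled exactly once.

By (\ref{role}), a couple runs through the roles in cyclic order, also across
its rest. It begins with role 0 if it is some $X_i$, and with role 1 if it is
some $Y_i$. In Fig.~\ref{roles}, the team that plays in the second slot of a
role is not the team that plays in the first slot of the next role.
Hence no team plays twice in a slot, and each team plays its games in the order
of the steps. The home away patterns of the game sequences are
\[
\begin{array}{c|ll}
 & \text{team } a & \text{team } b\\
\hline
X_i & \mathrm{A\,(HHAA)}^{2m-1}\,\mathrm{H} & \mathrm{H\,(HAAH)}^{2m-1}\,\mathrm{A}\\
Y_i & \mathrm{A\,(HAAH)}^{2m-1}\,\mathrm{H} & \mathrm{H\,(AAHH)}^{2m-1}\,\mathrm{A}
\end{array}
\]
They satisfy C1 and C2, and the trips are exactly the visits and the away
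derbies.

It remains to check C3. The two derbies of a team are its first and last games.
Suppose that the two games between $x\in P$ and $y\in Q$, where $P\ne Q$, are
consecutive for $x$. Then $P$ has an odd role in one of them and an even role in
the other. Team $x$ plays in every even role of $P$, so $P$ takes no role between
these two. The two steps cannot be $8i-1$ and $8i+1$, on either side of the rest
of $P$, because $P$ has different opponents in $F_{2i-1}$ and $F_{2i}$.
Hence they are $u$ and $u+1$ for some $u$. One of $x,y$ is then away in slots
$u+2,u+3$, and the other in slots $u+3,u+4$. Their games against each other must
lie in slots $u+2$ and $u+4$, and $x$ has another game in slot $u+3$.
This is a contradiction, and the tournament is ideal.

For $n=4$, slot 2 is empty and can be deleted. This shows that the assumption
$n\ge6$ in Theorem~\ref{main}(b) is necessary.

\paragraph{Feasibility for $n=4m+2$}
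Distinct couples $P_i$ and $P_j$ meet in round $r$ if and only if
$2r\equiv i+j\pmod p$. As $p$ is odd, this happens in exactly two rounds, $r$
and $r+p$, and the leaders in the second are the partners of those in the first.
So each team visits each other couple once. Similarly, $P_i$ plays its derbies
in rounds $i$ and $i+p$, with different away teams. Every game is thus scheduled
exactly once.

We check the remaining conditions cyclically, reading rounds modulo $2p$ and
slots modulo $4p=2n$. This covers the schedules with two byes at the same time.
A leader of round $r$ plays its games of that round within slots
$2r+1,2r+2,2r+3$. In round $r+1$ it has just one game, at home in slot $2r+4$.
Its games of round $r+2$ begin no earlier than slot $2r+5$. Hence no team plays
twice in a slot.

In the rounds in which a team is the leader, its couple takes the positions
\[
1,3,\ldots,p-2,\ 0,\ 2,4,\ldots,p-1
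\]
in this cyclic order. By Fig.~\ref{round}, the team plays AAH in an odd
position, A in position 0, and HAA in the other even positions. Each of these
is followed by the home game of the next round. Its cyclic pattern is therefore
\[
(\mathrm{AAH\,H})^m\ (\mathrm{A\,H})\ (\mathrm{HAA\,H})^m .
\]
This has no three equal letters in a row, and its runs of away games are exactly
the visits and the away derby.

Every team plays in every round. The opponents of the teams of $P_i$ in round
$r$ belong to $P_{2r-i}$, with the index taken modulo $p$; this includes the
derbies. That couple changes from each round to the next. Within a round, the
two games between $x$ and $y$ are separated by another game of each of them.
So C3 holds cyclically as well.

In the schedule with $2n+1$ slots, the cyclic game sequence of every team is cut
between rounds $2p-1$ and 0. Each trip lies within one round, so this tournament
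is ideal. In each of the schedules with $2n$ slots, every cyclic game sequence
is also cut at one place. This preserves C1--C3, so these schedules are feasible.

\paragraph{Optimality and approximation ratio}
We have constructed ideal tournaments with two byes for $n=4m$ and with three
byes for $n=4m+2$. For larger $\alpha$, we append empty slots.
By Lemma~\ref{ideal}, each team $i$ travels exactly $s(i)+d(M)$, and it cannot
travel less in any feasible tournament. The matching $M$ is found in $O(n^3)$
time \citep{Lawler1976}, and the schedule is written down in $O(n^2)$ time.
This proves Theorem~\ref{main}(a). We note that every visit takes two adjacent
slots, so no team spends a bye in the middle of a trip.

Now let $n=4m+2$ and $\alpha=2$. A cut of the cycle changes only the visits whose
two slots it separates. If such a visit is made by team $i$ to the couple
$\{j,l\}$, it becomes two one-game trips, one at each end of the season.
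The distance of $i$ then grows by
\[
d_{ij}+d_{il}-d_{jl}\le d_{ij}+d_{il}.
\]
Every visit is separated by exactly one of the $2n$ cuts. The increases over all
cuts therefore add up to at most $\Delta$, and the best cut gives a total
distance of at most
\[
\Delta+n\cdot d(M)+\frac{\Delta}{2n}
\le\left(1+\frac{1}{2n}\right)\bigl(\Delta+n\cdot d(M)\bigr).
\]
The best cut is found in $O(n^2)$ time. This proves Theorem~\ref{main}(c).

\section{CONCLUSIONS AND FUTURE WORK}

For an even number of teams with metric distances, the $O(1/n)$ term in the
known ratios for TTP(2) disappears once the season is three slots longer.
The relaxed problem then reduces to a minimum weight perfect matching, and one
schedule is best for every team. That schedule also minimizes the largest
traveling distance of a team, and any other nondecreasing function of the
traveling distances. For $n=4m\ge8$, two additional slots are sufficient, and
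they are necessary whenever the minimum weight perfect matching is unique.

For $n=4m+2$, we have left open whether an ideal tournament with two byes
exists. Our results do not improve the approximation ratio of TTP(2) itself, and
they do not determine the complexity of the problem with one bye. They also do
not settle the conjecture of \citet{Bao2010} for $k=3$, where the best trips of
different teams need not come from a common partition of the league.

\begin{thebibliography}{99}

\bibitem[Ball and Webster(1977)]{Ball1977}
Ball, B.~C. and Webster, D.~B. (1977).
Optimal scheduling for even-numbered team athletic conferences,
{\it AIIE Transactions} {\bf 9}: 161--169.

\bibitem[Bao and Trick(2010)]{Bao2010}
Bao, R. and Trick, M.~A. (2010).
The relaxed traveling tournament problem,
{\it Proceedings of the 8th International Conference on the Practice and Theory
of Automated Timetabling (PATAT 2010)}.

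\bibitem[Campbell and Chen(1976)]{Campbell1976}
Campbell, R.~T. and Chen, D.~S. (1976).
A minimum distance basketball scheduling problem,
{\it Management Science in Sports}, North-Holland, pp.~15--26.

\bibitem[de~Werra(1981)]{deWerra1981}
de~Werra, D. (1981).
Scheduling in sports,
{\it Studies on Graphs and Discrete Programming}, North-Holland, pp.~381--395.

\bibitem[Easton et~al.(2001)]{Easton2001}
Easton, K., Nemhauser, G. and Trick, M. (2001).
The traveling tournament problem: description and benchmarks,
{\it Lecture Notes in Computer Science} {\bf 2239}: 580--584.

\bibitem[Fron\v{c}ek and Meszka(2005)]{Froncek2005}
Fron\v{c}ek, D. and Meszka, M. (2005).
Round robin tournaments with one bye and no breaks in home-away patterns are
unique, {\it Multidisciplinary Scheduling: Theory and Applications}, Springer,
pp.~331--340.

\bibitem[Imahori(2021)]{Imahori2021}
Imahori, S. (2021).
A $1+O(1/n)$ approximation algorithm for TTP(2), arXiv:2108.08444.

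\bibitem[Lawler(1976)]{Lawler1976}
Lawler, E.~L. (1976).
{\it Combinatorial Optimization: Networks and Matroids},
Holt, Rinehart and Winston.

\bibitem[Thielen and Westphal(2012)]{Thielen2012}
Thielen, C. and Westphal, S. (2012).
Approximation algorithms for TTP(2),
{\it Mathematical Methods of Operations Research} {\bf 76}: 1--20.

\bibitem[Van~Bulck et~al.(2026)]{VanBulck2026}
Van~Bulck, D., Yang, F., Goossens, D. and Trick, M. (2026).
The traveling tournament problem: an overview, arXiv:2609.03612.

\bibitem[Xiao and Kou(2016)]{Xiao2016}
Xiao, M. and Kou, S. (2016).
An improved approximation algorithm for the traveling tournament problem with
maximum trip length two, {\it Proceedings of the 41st International Symposium on
Mathematical Foundations of Computer Science (MFCS 2016)}.

\bibitem[Zhao and Xiao(2025)]{Zhao2025}
Zhao, J. and Xiao, M. (2025).
Practical algorithms with guaranteed approximation ratio for traveling
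tournament problem with maximum tour length 2,
{\it Mathematics of Operations Research}, doi:10.1287/moor.2022.0356;
arXiv:2212.12240.

\end{thebibliography}

\end{document}
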